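# The Optimal Mean-Square Rate for Networks of Kantorovich-Type Stochastic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saini and Singh approximate a process $X_t=\int_0^1\zeta(t,s)\,dW_s$ by a combination of $n$ normalized stochastic neurons. We determine the best rate these neurons can deliver when both the coefficients and the sigmoidal function are free. Convergence requires a symmetric kernel. On symmetric kernels in $Lip_2(u)$, $0<u\le1$, the optimal order of the integrated mean-square error is $(\log n/n)^u$. No admissible sigmoidal function has a better rate, whatever the coefficients, so the neurons miss the Kolmogorov width by a logarithmic factor. Conversely, we construct one entire sigmoidal function that attains this order for every $u$, with coefficients depending linearly on the kernel.

**Keywords:** stochastic neuron, mean-square approximation, lower bound, Kolmogorov width, Toeplitz matrix.

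**MSC Classification:** 41A25, 41A30, 41A46, 47B35, 60G15.

## 1. Introduction

Networks with one hidden layer of sigmoidal units can approximate any continuous function on a cube [2]. Once density is known, one asks how the error depends on the number of units. Mhaskar [11] obtained optimal Sobolev rates for smooth activations by making the network reproduce polynomials. Fu and Wang [6] recently constructed sigmoidal network spaces attaining the order of the Kolmogorov width. Maiorov and Pinkus [10] studied the best possible activation, constructing a sigmoidal function that matches lower bounds valid for all activations. Dũng and Huy [4] gave upper and lower bounds for freely placed translates of one function.

For random signals, Belli *et al.* [1] used neurons that are stochastic integrals and proved mean-square density. Saini and Singh [13] combined this idea with the Kantorovich operators of Costarelli and Spigler [3]. On $[0,1]$ their neurons are
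$$
\phi_{j,n}(t)=\int_0^1\frac{\mathcal L(nt-j)\mathcal L(ns-j)}{\sum_{i=0}^{n-1}\mathcal L(nt-i)\mathcal L(ns-i)}\,dW_s,\qquad 0\le j<n, \tag{1}
$$
where $\mathcal L$ is the density function of a sigmoidal function $\sigma$. Their coefficients are averages of the kernel $\zeta$ over diagonal squares. They state convergence for every kernel, together with a rate on $Lip_2(u)$. For the logistic function and $u>1/2$, that rate reads $\mathcal O(n^{1-2u})$.

The argument in [13] identifies a sum over one index with the two-index operator of [3]. The statements do not hold in that generality (see Section 4), and we do not use them. This leaves the question of what the neurons (1) can achieve. All their centres lie on the diagonal $t=s$, so it is not clear that any choice of $\sigma$ and coefficients recovers a general symmetric kernel.

We answer this question as follows.

- For every admissible $\sigma$ and unrestricted coefficients, the worst-case error on symmetric $Lip_2(u)$ kernels is at least a constant times $(\log n/n)^u$ along a sequence of $n$ with bounded ratios (Theorem 3.3). For coefficients of size $e^{\mathcal O(n)}$, the bound holds for all large $n$ (Theorem 3.1).
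- One admissible $\sigma_*$ attains this order for all large $n$, with coefficients of size $e^{\mathcal O(n)}$ (Theorem 3.8).

General $n$-dimensional spaces achieve $\mathcal O(n^{-u})$, so counting dimensions cannot give the lower bound. The logarithm comes from a determinant identity for the shift $j\mapsto j+1$. To remove the restriction on the coefficients, we prove a quantitative form of the classical Kronecker–Padé argument for singular Toeplitz matrices (see [7]). The construction borrows the idea of a purpose-built activation from [10], polynomial reproduction from [11], and a set with distinct pairwise sums in the manner of Erdős and Turán [5].

## 2. Preliminaries

Let $\mathcal T=[0,1]$, let $W$ be a Wiener process, and let $X_t=\int_{\mathcal T}\zeta(t,s)\,dW_s$ with $\zeta\in L^2(\mathcal T^2)$. We write $\|\cdot\|_p$ for norms on $\mathcal T^2$, and $|\cdot|_p$ for $\ell^p$ norms of vectors and of coefficient sequences of polynomials.

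**Definition 2.1.** Let $\sigma$ be non-decreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$, and with $\sigma(1)<1$. We call $\sigma$ *admissible* if $\mathcal L(x)=\frac12[\sigma(x+1)-\sigma(x-1)]$ is positive and the conditions of [13] hold:

- (P1) $\sigma-\frac12$ is odd;
- (P2) $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,\infty)$;
- (P3) $\sigma(x)=\mathcal O(|x|^{-1-\gamma})$ as $x\to-\infty$, for some $\gamma>0$.

The function $\mathcal L$ is even, Lipschitz, non-increasing on $[0,\infty)$ and $\mathcal O(|x|^{-1-\gamma})$. It satisfies $\sum_{j\in\mathbb Z}\mathcal L(x-j)=1$; see [3]. Positivity is needed for (1) to be defined for large $n$.

For $c\in\mathbb R^n$ put
$$
\mathbf N_c(t,s)=\sum_{j=0}^{n-1}c_j\mathcal L(nt-j)\mathcal L(ns-j),\qquad D_n=\mathbf N_{(1,\dots,1)},\qquad \mathbf K_c=\frac{\mathbf N_c}{D_n}.
$$
The Wiener isometry gives
$$
\int_{\mathcal T}E\Big|X_t-\sum_jc_j\phi_{j,n}(t)\Big|^2dt=\|\zeta-\mathbf K_c\|_2^2. \tag{2}
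$$
Since $\mathbf K_c$ is symmetric, only symmetric kernels can be approximated. This does not restrict the law of $X$ in $L^2(\mathcal T)$, because the square root of its covariance operator has a symmetric kernel.

**Definition 2.2.** Let
$$
\mathcal W_2(\zeta,\delta)=\sup_{|h|\le\delta}\|\zeta(\cdot+h)-\zeta\|_{L^2(\mathcal T^2\cap(\mathcal T^2-h))}.
$$
For $0<u\le1$, let $\mathcal S_u$ consist of the symmetric $\zeta$ with $\|\zeta\|_2\le1$ and $\mathcal W_2(\zeta,\delta)\le\delta^u$ for all $\delta>0$. Set
$$
\mathcal E_n(\sigma,u)=\sup_{\zeta\in\mathcal S_u}\ \inf_{c\in\mathbb R^n}\|\zeta-\mathbf K_c\|_2^2 .
$$
We write $\mathcal E_n^A(\sigma,u)$ when the infimum is restricted to $|c|_\infty\le e^{An}$.

We recall the tools used below.

**Theorem 2.3** (Nazarov [12]). *There is an absolute $C_0\ge1$ with the following property. If a polynomial $Q$ has at most $\ell$ nonzero coefficients, and a subset $\Sigma$ of the unit circle has normalized measure $|\Sigma|>0$, then $|Q|_1\le(C_0/|\Sigma|)^{\ell-1}\sup_\Sigma|Q|$.*

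Consequently, for $0<\mu\le1$,
$$
|Q(z)|\ge(\mu/C_0)^{\ell}|Q|_1\quad\text{on the unit circle, outside a set of measure at most }\mu. \tag{3}
$$
Taking $\mu=1/3$ shows that polynomials of degree less than $n$ satisfy
$$
|QH|_1\ge(3C_0)^{-2n}|Q|_1|H|_1. \tag{4}
$$

**Theorem 2.4** (Johnen and Scherer [8]). *For $0<\delta\le1$,*
$$
\inf_{g\in H^1(\mathcal T^2)}\big(\|\zeta-g\|_2+\delta\|\nabla g\|_2\big)\le C\,\mathcal W_2(\zeta,\delta).
$$

Let $B_\tau$ be the class of entire functions of exponential type at most $\tau$ that are bounded on $\mathbb R$. It is closed under uniform limits on $\mathbb R$, and Bernstein's inequality $\sup_{\mathbb R}|f'|\le\tau\sup_{\mathbb R}|f|$ holds in it [9].

Finally, consider $J+1$ equidistant nodes with spacing $h$, all within distance $R$ of a point $z$. Their Lagrange basis satisfies
$$
\sum_i|l_i(z)|\le\frac{(2R/h)^J}{J!}\le\Big(\frac{2eR}{hJ}\Big)^J. \tag{5}
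$$

## 3. Best approximation by stochastic neurons

### Lower bounds for every activation

We first treat coefficients of at most exponential size.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every admissible $\sigma$, $A\ge1$ and $0<u\le1$,*
$$
\mathcal E_n^A(\sigma,u)\ge\frac1C\Big(\frac{\log n}{An}\Big)^u\qquad\text{for all large }n.
$$

**Proof.** For $0\le k\le n/2$ let
$$
\Pi_k=\{(t,s):\ 0\le s-\tfrac18\le k/n,\ \ \tfrac18\le t-s\le\tfrac14\}.
$$
Let $1\le m\le\sqrt n$. Place $m^2$ disjoint congruent smooth bumps, of diameter comparable to $1/m$, in the fixed parallelogram $\Pi_{n/8}$, and symmetrize them. Their span $V$ has dimension $m^2$, and $\|\nabla f\|_2\le Cm\|f\|_2$ on $V$.

Put $\tau=e^{-2An}$, and suppose that
$$
\min_c\big(\|f-\mathbf K_c\|_2^2+\tau^2|c|_2^2\big)\le\tfrac1{100}\|f\|_2^2\qquad\text{for all }f\in V. \tag{6}
$$
The minimizer $c(f)$ is linear in $f$. We show that (6) forces $m^2\le100An/\log n$.

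*Step 1: a shift-invariant model.* Let $D(t,s)=\sum_{j\in\mathbb Z}\mathcal L(nt-j)\mathcal L(ns-j)$. On $\Pi_{n/2}$, the term $j=\lceil ns\rceil$ gives $D_n\ge\mathcal L(1)\mathcal L(n(t-s))$. Monotonicity gives
$$
D-D_n\le\mathcal L(n(t-s))\Big(\sum_{j<0}\mathcal L(ns-j)+\sum_{j\ge n}\mathcal L(nt-j)\Big).
$$
Hence $D_n/D\to1$ uniformly on $\Pi_{n/2}$.

Let $\mathcal H\cong\mathbb R^{2n}$ be the space of sequences with $c_{j+2n}=-c_j$. The shift $(Sc)_j=c_{j+1}$ is orthogonal and has characteristic polynomial $z^{2n}+1$. Thus $|\det(S-I)|=2$. Define
$$
Uc(t,s)=\frac1{D(t,s)}\sum_{|j-ns|\le n}c_j\mathcal L(nt-j)\mathcal L(ns-j).
$$
Then $|Uc|\le|c|_2$ and $USc(t,s)=Uc(t+\frac1n,s+\frac1n)$. Embed $\mathbb R^n$ in $\mathcal H$ by setting $c_j=0$ for $n\le j<2n$. For such $c$ we have $Uc=\mathbf K_cD_n/D$ on $\Pi_{n/2}$.

*Step 2: the determinant.* Give $\mathcal H$ the Euclidean norms
$$
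\|c\|_{(k)}^2=\tau^2|c|_2^2+\|Uc\|^2_{L^2(\Pi_k)}.
$$
Their Gram matrices $G_k$ increase with $k$ and lie between $\tau^2I$ and $2I$. There are at least $n/5$ integers in $[n/8,3n/8]$, so one of them satisfies
$$
\det G_{k+1}/\det G_k\le(2/\tau^2)^{10}.
$$
For this $k$, regard $S-I$ as a map from $(\mathcal H,\|\cdot\|_{(k+1)})$ to $(\mathcal H,\|\cdot\|_{(k)})$. Its singular values are at most $2$, because $\|Sc\|_{(k)}\le\|c\|_{(k+1)}$. Their product is
$$
2(\det G_k/\det G_{k+1})^{1/2}\ge2(\tau^2/2)^5. \tag{7}
$$

*Step 3: many small singular values.* Let $f\in V$, $\|f\|_2=1$, and $c=c(f)$. For large $n$, Step 1 and (6) give $\|Uc-f\|_{L^2(\Pi_{n/2})}\le\frac15$ and $\|c\|_{(n/2)}\le2$. Put $\ell=\lfloor n^{1/4}\rfloor$ and $\tilde c=\ell^{-1}\sum_{i=0}^{\ell-1}S^ic$. Then
$$
\|\tilde c\|_{(k+1)}\ge\|U\tilde c\|_{L^2(\Pi_{n/8})}\ge\frac1{\sqrt2}-\frac15-\frac{Cm\ell}n\ge\frac13,
$$
while
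$$
\|(S-I)\tilde c\|_{(k)}=\ell^{-1}\|S^\ell c-c\|_{(k)}\le4/\ell .
$$
The map $f\mapsto\tilde c$ is linear and injective. Hence at least $m^2$ singular values are at most $12/\ell$. By (7),
$$
2(\tau^2/2)^5\le2^{2n}(12/\ell)^{m^2},
$$
which gives $m^2\le100An/\log n$ for large $n$.

*Step 4: conclusion.* Take $m=\lceil\sqrt{101An/\log n}\,\rceil$. Some $f\in V$ of norm one then violates (6). Since $\mathcal W_2(f,\delta)\le\min(2,Cm\delta)$, the kernel $\zeta=f/(C'm^u)$ belongs to $\mathcal S_u$ for an absolute $C'$. For $|c|_\infty\le e^{An}$, homogeneity gives
$$
\|\zeta-\mathbf K_c\|_2^2\ge(10C'm^u)^{-2}-ne^{-2An}.\qquad\blacksquare
$$

Larger coefficients can help only if the neurons are extremely close to linearly dependent. The next lemma shows that this cannot persist over a long range of $n$. Let $T_n=(\mathcal L(i-j))_{0\le i,j<n}$.

**Lemma 3.2.** *For every admissible $\sigma$ there are $A,M\ge1$ such that, for all large $N$, some $n\in[N,MN]$ satisfies*
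$$
\|T_n\operatorname{diag}(c)\,T_n\|\ge e^{-An}|c|_\infty\qquad\text{for all }c\in\mathbb R^n .
$$

**Proof.** Put $w_j=\mathcal L(j)$ and $w(z)=\sum_{j\in\mathbb Z}w_jz^j$. Then $|w|_1=1$ and $\|T_n\|\le1$. Identify $\mathbb R^n$ with the polynomials of degree less than $n$. The vector $T_nQ$ lists the coefficients of $Qw$ with indices $0,\dots,n-1$.

Set
$$
r=e^{-150C_0},\qquad J=\lceil2/w_0\rceil N,\qquad\nu=MN,\qquad\delta=r^{\nu/18}(2/r)^{2J}.
$$
Fix the integer $M$ so large that $J^2(3C_0)^{2J}\delta\le e^{-N}$ for all $N$. The constant $A$ will be chosen in Step 3. Put $\varepsilon=e^{-AN/3}$. Call a quantity *negligible* if its modulus is at most $C^N\varepsilon$, with $C$ independent of $A$ and $N$.

Suppose that every $n\in[N,\nu]$ has a vector $c$ with $|c|_\infty=1$ and $\|T_n\operatorname{diag}(c)T_n\|<\varepsilon^3$. Let $\ell_n\ge1$ count its entries with $|c_j|\ge\varepsilon$.

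*Step 1: two approximate null vectors.* Let $Z_n$ be the spectral subspace of $T_n$ for $[-\varepsilon,\varepsilon]$. The compression of $\operatorname{diag}(c)$ to $Z_n^\perp$ has norm less than $\varepsilon$. It differs from $\operatorname{diag}(c)$ by a matrix of rank at most $2\dim Z_n$. Hence $\ell_n\le2\dim Z_n$.

Put $k_n=\lfloor(\dim Z_n-1)/2\rfloor$, so that
$$
\ell_n\le4(2k_n+1). \tag{8}
$$
Imposing $2k_n$ linear conditions, we find $H_n\in Z_n$ with $|H_n|_1=1$ such that the coefficients of $H_nw$ vanish at all indices in $[-k_n,0)\cup[n,n+k_n)$.

Next choose $j_0$ with $|c_{j_0}|=1$. The vector $(c_jw_{j-j_0})_j$ is a column of $\operatorname{diag}(c)T_n$. Replacing its entries by zero wherever $|c_j|<\varepsilon$ gives a vector $v$ with at most $\ell_n$ nonzero entries, $|v|_1\ge w_0$ and $|T_nv|_2\le2\varepsilon$.

Reversal of coordinates commutes with $T_n$. Normalize the larger of the symmetric and antisymmetric parts of $v$. This gives a polynomial $Q_n$ with $|Q_n|_1=1$ and at most $2\ell_n$ terms, equal to plus or minus its reversal, for which $T_nQ_n$ is negligible.

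*Step 2: comparing different $n$.* Write $Qw=Q^++Q^-$, where $Q^+$ contains the nonnegative powers. Define
$$
[Q,H]=Q^+H-H^+Q=H^-Q-Q^-H .
$$
Let $n\le n'\le\min(n+2k_n+1,\nu)$. The first expression shows that $[Q_{n'},H_n]$ has no negative powers, and that its coefficients below index $\min(n',n+k_n)$ are negligible. The second shows that its degree is at most
$$
\max(n'-k_n-2,\ n-2)<\min(n',\ n+k_n).
$$
Thus $|[Q_{n'},H_n]|_1$ is negligible. The identity
$$
H_n[Q_n,Q_{n'}]=Q_{n'}[Q_n,H_n]-Q_n[Q_{n'},H_n]
$$
and (4) now show that $|[Q_n,Q_{n'}]|_1$ is negligible.

*Step 3: chaining.* Put $n_0=N$ and $n_{i+1}=\min(n_i+2k_{n_i}+1,\nu)$, stopping at $\nu$. By (8), $\sum_i\ell_{n_i}\le6\nu$.

By the reversal symmetry, the coefficients of $Q_{n_i}(rz)$ have $\ell^1$ norm at least $r^{\nu/2}/2$. Apply (3) to this polynomial with $\mu=\ell_{n_i}/(12\nu)$, and use $\log x\le x$. We obtain a set $\Sigma$, covering at least half of the circle $|z|=r$, on which
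$$
|Q_{n_i}|\ge\tfrac12r^{\nu/2}e^{-24C_0\nu}\qquad\text{for every }i.
$$
On $\Sigma$ we have
$$
\frac{Q_N^+}{Q_N}=\frac{Q_\nu^+}{Q_\nu}+\sum_i\frac{[Q_{n_i},Q_{n_{i+1}}]}{Q_{n_i}Q_{n_{i+1}}}.
$$
The sum is negligible, and $|Q_\nu^+|\le r^\nu$ up to a negligible term. So $|Q_N^+|\le2e^{24C_0\nu}r^{\nu/2}$ on $\Sigma$, up to a negligible term. For sufficiently large $A$, independent of $N$, this gives $|Q_N^+|\le r^{\nu/3}$ on $\Sigma$.

*Step 4: the contradiction.* The function $\log|Q_N^+|$ is subharmonic and nonpositive in the unit disc. The Poisson kernel of the disc $|z|<r$ is at least $1/3$ at radius $r/2$. Hence $|Q_N^+|\le r^{\nu/18}$ on $|z|=r/2$.

By Cauchy's inequalities, the coefficients of $Q_Nw$ with indices in $[0,2J]$ have modulus at most $\delta$. Since $(Q_Nw)_j=\pm(Q_Nw)_{N-1-j}$, the same holds for indices in $[-J,J]$. For every polynomial $g$ of degree less than $J-N$, inequality (4) gives
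$$
|T_J(gQ_N)|_2\le J\delta|g|_1\le e^{-N}|gQ_N|_2 .
$$
Thus at most $N$ eigenvalues of $T_J$ exceed $e^{-N}$ in modulus, and
$$
2N\le Jw_0=\operatorname{tr}T_J\le N+Je^{-N}.
$$
This is false for large $N$. $\blacksquare$

**Theorem 3.3.** *For every admissible $\sigma$ there are $C,M$ such that, for $0<u\le1$ and all large $N$, some $n\in[N,MN]$ satisfies*
$$
\mathcal E_n(\sigma,u)\ge\frac1C\Big(\frac{\log n}n\Big)^u .
$$

**Proof.** Take $n$ from Lemma 3.2, and let $|c|_\infty=1$. The entries of $T_n\operatorname{diag}(c)T_n$ are $\mathbf N_c(i/n,j/n)$, so $\|\mathbf N_c\|_\infty\ge e^{-An}/n$. The function $\mathbf N_c$ has Lipschitz constant at most $Cn$. Hence $|\mathbf N_c|\ge e^{-An}/(2n)$ on a quarter disc of radius $e^{-An}/(Cn^2)$.

Since $D_n\le1$, it follows that $\|\mathbf K_c\|_2\ge e^{-3An}|c|_\infty$ for every $c$, when $N$ is large. The best approximant to $\zeta\in\mathcal S_u$ is an orthogonal projection, so its norm is at most one. Therefore $\mathcal E_n=\mathcal E_n^{3A}$, and Theorem 3.1 applies. $\blacksquare$

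The uniform boundedness principle turns this into a statement about one process. For every positive sequence $\epsilon_n\to0$, some fixed $\zeta\in\mathcal S_u$ has best error that is not $\mathcal O(\epsilon_n(\log n/n)^u)$.

### An activation attaining the bound

The derivative of our activation is a fixed bump plus one small block at each scale. Near the origin, each block is very close to a polynomial. Far from the origin, that polynomial imitates an exponential sum whose exponents have distinct pairwise sums. The network reaches this distant behaviour by extrapolating twice.

For integers $\Theta\ge200$ and $d$, put
$$
q=\Theta d,\qquad m=\Big\lfloor\sqrt{\frac d{100\log q}}\Big\rfloor,\qquad\lambda_r=\frac{r+2mr^2}{q^6},\qquad Y(v)=\sum_{r=1}^me^{\lambda_rv}.
$$
The integer $r+l+2m(r^2+l^2)$ determines $r+l$ and $r^2+l^2$. Hence the sums $\lambda_r+\lambda_l$, $1\le r\le l\le m$, are $q^{-6}$-separated.

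**Lemma 3.4.** *There is an absolute $C_1\ge100$ with the following property. Fix $\Theta\ge200$ and put $\Lambda=C_1^\Theta$. For all large $d$ there are a real polynomial $f_d$ of degree at most $4d$ and a real rational function $R_d$ such that $\eta_d(x)=R_d(x)\sin x$ is an even member of $B_1$, and:*

1. *$|\eta_d(x)|\le e^{-q}(1+|x|/q)^{-6}$ for real $x$;*
2. *$|R_d(z)|\le e^{-q}$ for complex $|z|\ge2\pi q$, and $|f_d(z)|\le1$ for complex $|z|\le q$;*
3. *$|\eta_d(x)-f_d(x)|\le(200/\Theta)^q$ for $|x|\le64d$;*
4. *$|f_d((\Lambda+v)q)-2^dY(v)|\le1$ for $-2\le v\le2$.*

**Proof.** Let
$$
G(z)=\prod_{j>q}\Big(1-\frac{z^2}{\pi^2j^2}\Big)=\frac{\sin z}{z\prod_{j=1}^q(1-z^2/(\pi j)^2)}.
$$
Then $|\log G|\le q/4$ for $|z|\le q$, and $|G(z)/\sin z|\le(4q/|z|)^{2q}$ for $|z|\ge2\pi q$. The maximum principle gives $|G|\le e^{2\pi q}$ for $|z|\le2\pi q$.

Let $\Gamma$ be the Taylor polynomial of $1/G$ at $0$ with terms of degree less than $q$. Cauchy's inequalities give $|\Gamma(z)|\le e^{q/4}(1+|z|/q)^q$ and
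$$
|G\Gamma-1|\le2e^{q/2}(|z|/q)^q\qquad(|z|\le q/2). \tag{9}
$$
Consequently, with an absolute $C$, the quantity
$$
C^q(1+|z|/q)^{-q} \tag{10}
$$
bounds $|G\Gamma|$ on $\mathbb R$, and bounds $|G\Gamma/\sin z|$ for $|z|\ge2\pi q$.

The function $\Phi(y)=y^{-d}Y(\Lambda(\sqrt y-1))$ is analytic on $|y-1|\le\frac12$. For large $d$ it is bounded there by $2^{d+1}m$. Let $\Phi_d$ be its Taylor polynomial at $1$ with terms of degree less than $d$. Define
$$
f_d(z)=(2y)^d\Phi_d(y)\quad\text{with }y=\Big(\frac z{\Lambda q}\Big)^2,\qquad\qquad\eta_d=G\,\Gamma f_d .
$$
In (4) we have $|y-1|\le1/16$, so the error is at most $4m(17/32)^d\le1$. Cauchy's inequalities also give
$$
|f_d(z)|\le C^dC_1^{-2q}(1+|z|/q)^{4d}
$$
with an absolute $C$. Together with (10), this proves the first two properties if $C_1$ is large. The third follows from (9). $\blacksquare$

Fix, in this order, integers $\Theta,\rho$ and a number $\beta>0$ with
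$$
\Theta\ge400(2C_1)^9,\qquad\rho\ge20\,\Theta(2C_1)^{9\Theta},\qquad256e\rho^2\beta\le\tfrac14,\qquad(2C_1)^{9\Theta\rho^2\beta}\le2. \tag{11}
$$
For a large integer $k_0$, define
$$
b(x)=\frac{x-\sin x}{x^3},\qquad p=b^2+\sum_{k\ge k_0}\eta_{\rho^k}\in B_2,\qquad\sigma_*(x)=\kappa\int_{-\infty}^xp(\beta v)\,dv,
$$
where $\kappa$ makes $\sigma_*(+\infty)=1$. From now on $\sigma=\sigma_*$, and constants may depend on these fixed parameters.

**Lemma 3.5.** *For large $k_0$, the entire function $\sigma_*$ is admissible. Moreover, $\mathcal L(x)=ax^{-4}+\mathcal O(|x|^{-5})$ for some $a>0$.*

**Proof.** Differentiation verifies that
$$
b'(x)=-\frac{2+\cos x}{x^4}\int_0^x\Big(\frac{1-\cos v}{2+\cos v}\Big)^2dv .
$$
Hence $-(b^2)'(x)\asymp x(1+x)^{-6}$ for $x>0$.

By Lemma 3.4, $\eta=p-b^2$ satisfies $|\eta(x)|\le\epsilon(1+|x|)^{-6}$, where $\epsilon\to0$ as $k_0\to\infty$. Its Fourier transform is supported in $[-1,1]$, so $\eta$ equals its convolution with a fixed Schwartz function. Thus $\eta'$ and $\eta''$ obey the same bound, up to a constant.

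Since $\eta'(0)=0$, we get $|\eta'(x)|\le C\epsilon x(1+x)^{-6}$ for $x>0$. For small $\epsilon$, the even function $p$ therefore decreases strictly to zero on $(0,\infty)$. Finally, $p(x)=x^{-4}+\mathcal O(|x|^{-5})$, which gives (P3) and the asymptotic formula. $\blacksquare$

We next show that the numerators $\mathbf N_c$ nearly contain the symmetric polynomials of degree about $\sqrt{n/\log n}$.

**Lemma 3.6.** *For all large $n$ there is $m\asymp\sqrt{n/\log n}$ with the following property. On symmetric polynomials $P(t,s)$ of degree less than $m$ in each variable, there is a linear map $P\mapsto c$ such that*
$$
\|\mathbf N_c-P\|_\infty\le Cn^{-4}\|P\|_\infty,\qquad|c|_1\le C^n\|P\|_\infty .
$$

**Proof.** Choose $d=\rho^k$ with $\rho\beta n\le d<\rho^2\beta n$, and use the corresponding $q,m,\lambda_r$. Say that a function is *realized with error $\epsilon$* if it is within $\epsilon$, uniformly on $\mathcal T^2$, of some $\mathbf N_c$ with $|c|_1\le C^n$.

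Put $x=\beta nt$ and $y=\beta ns$; both lie in $[0,d/\rho]$. Write $\bar p(x)=\frac1{2\beta}\int_{-\beta}^\beta p(x+v)\,dv$ and $H(z)=\bar p(x+z)\bar p(y+z)$. Then
$$
\mathcal L(nt-j)\mathcal L(ns-j)=\kappa^2H(-\beta j).
$$

*Step 1: first extrapolation.* Let $z_i=2\pi(d+i)$ for $0\le i\le9d$. These points are at most $63d$, and lie within $64\rho^2\beta n$ of each node $-\beta j$, $0\le j<n$. Interpolate $H\in B_4$ at these $n$ nodes. By (5), the Lagrange remainder formula and Bernstein's inequality, each $H(z_i)$ is realized with error
$$
C\,4^n(64\rho^2\beta n)^n/n!\le C4^{-n}.
$$

*Step 2: second extrapolation.* For real $|\xi|\le2d/\rho$ define the rational function of $z$
$$
\Psi(\xi,z)=f_d(\xi+z)+\frac{(\xi+z-\sin\xi)^2}{(\xi+z)^6}+\sin\xi\sum_{k_0\le k'<k}R_{\rho^{k'}}(\xi+z).
$$
Put $r_0=10q/\rho$. By Lemma 3.4, the sum of the last two terms is analytic and bounded by $1$ on $|z|\ge r_0$. Also $|\Psi|\le2$ on $|z|=r_0$.

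We have $\sin(\xi+z_i)=\sin\xi$, and the blocks with $k'>k$ contribute at most $2e^{-\rho q}$ to $p$. The third property in Lemma 3.4 therefore gives
$$
|\Psi(\xi,z_i)-p(\xi+z_i)|\le2(200/\Theta)^q .
$$
Let $F(z)=\bar\Psi(x,z)\bar\Psi(y,z)$, with averages taken in the first variable. Then $|F(z_i)-H(z_i)|\le C(200/\Theta)^q$.

The function $F$ is analytic on $|z|\ge r_0$, is bounded by $4$ on $|z|=r_0$, and is $\mathcal O(|z|^{8d})$. Let $\tilde F$ be its Laurent series with the powers below $z^{-d}$ removed. Then
$$
|F-\tilde F|\le4(10\Theta/\rho)^d\qquad(|z|\ge d).
$$
Since $z^d\tilde F$ is a polynomial of degree at most $9d$,
$$
\tilde F(z)=\sum_il_i(z)(z_i/z)^d\tilde F(z_i),
$$
where the $l_i$ are the Lagrange polynomials for the nodes $z_i$.

Take $z=(\Lambda+v)q$ with $0\le v\le1$. The weights in this formula do not depend on $t,s$. By (5), their $\ell^1$ norm is at most $(\Lambda\Theta)^{9d}\le(2C_1)^{9q}$. Hence, by (11), $F(z)$ is realized with error
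$$
C(2C_1)^{9q}\big[4^{-n}+(200/\Theta)^q+(10\Theta/\rho)^d\big]\le C.
$$
Divide by $4^d$ and use the fourth property in Lemma 3.4. For each $v\in[0,1]$, the function
$$
\sum_{r,l=1}^ma_ra_l\,e^{(\lambda_r+\lambda_l)v}\,e^{\mu_rt+\mu_ls} \tag{12}
$$
is realized with error $Cm2^{-d}$. Here $\mu_r=\lambda_r\beta n/q$, and $a_r\in[1,2]$ is the average of $e^{\lambda_r\xi/q}$ over $|\xi|\le\beta$.

*Step 3: separating the exponentials.* Suppose $\theta_1,\dots,\theta_J\in[1,2]$ are $q^{-7}$-separated. The coefficients of their Lagrange polynomials recover each $\gamma_l$ from the sums $\sum_l\gamma_l\theta_l^i$, $0\le i<J$. The weights have $\ell^1$ norm at most $(3q^7)^J\le q^{8J}$.

Apply this to (12), with $v=i/m^2$ and the numbers $e^{(\lambda_r+\lambda_l)/m^2}$, $r\le l$. Each function $e^{\mu_rt+\mu_ls}+e^{\mu_lt+\mu_rs}$ is then realized with error $Cm2^{-d}q^{8m^2}$.

*Step 4: polynomials.* On $C[0,1]$ let $\mathcal Jg(t)=\int_0^tg$ and $\mathcal V=\prod_r(I-\mu_r\mathcal J)^{-1}$. Then
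$$
\|\mathcal V-I\|\le C\sum_r\mu_r\le Cn^{-4}.
$$
If $g$ is a polynomial of degree less than $m$, then $\prod_r(\partial-\mu_r)\mathcal Vg=\partial^mg=0$. So $\mathcal Vg$ is a combination of the $e^{\mu_rt}$.

Let $\|P\|_\infty=1$, and apply $\mathcal V$ in both variables. The result is a symmetric sum $\sum\gamma_{rl}e^{\mu_rt+\mu_ls}$ within $Cn^{-4}$ of $P$. The recovery bound of Step 3, applied in each variable to the numbers $e^{\mu_r/m}$, gives $|\gamma_{rl}|\le2q^{16m}$. This sum is therefore realized with error
$$
Cm^32^{-d}q^{8m^2+16m}\le2^{-d}q^{10m^2}\le e^{-d/2}.
$$
The resulting coefficients are linear in $P$. $\blacksquare$

It remains to account for the denominator. Put $h=t-s$ and
$$
\vartheta(t,s)=\frac1{1+n|h|}+\sum_{v\in\{t,s,1-t,1-s\}}\frac1{1+nv},\qquad\varrho(t,s)=\frac{2a}{(nh)^4D_n(t,s)} .
$$
Note that $\|\vartheta\|_2^2\le C/n$.

**Lemma 3.7.** *We have $D_n\ge C^{-1}(1+n|h|)^{-4}$, and $\varrho=1+\mathcal O(\vartheta)$ when $n|h|\ge1$. If $g\in C^1[0,1]$ and $c_j=g(j/n)$, then*
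$$
\mathbf K_c(t,s)=\tfrac12\big(g(t)+g(s)\big)+\mathcal O\big(\vartheta\sup|g|+n^{-1}\sup|g'|\big).
$$

**Proof.** A single term with $|nt-j|\le1$ gives the bound for $D_n$. If $n|h|<1$, the last assertion follows from $|\mathbf K_c|\le\sup|g|$.

Let $n|h|\ge1$, and consider the indices $0\le j<n$ that are nearer to $nt$ than to $ns$, with ties assigned arbitrarily. For these, Lemma 3.5 gives
$$
\mathcal L(ns-j)=\frac a{(nh)^4}\Big(1+\mathcal O\Big(\frac{1+|nt-j|}{n|h|}\Big)\Big).
$$
Every other integer is at distance at least $n\min(|h|/2,t,1-t)$ from $nt$. The weights $\mathcal L(nt-j)$ have a bounded first absolute moment about $nt$, so the chosen indices carry total weight $1+\mathcal O(\vartheta)$. Adding the corresponding estimate with $t$ and $s$ exchanged, we obtain
$$
\mathbf N_c=a(nh)^{-4}\big[g(t)+g(s)+\mathcal O(\vartheta\sup|g|+n^{-1}\sup|g'|)\big].
$$
The case $g=1$ gives $\varrho^{-1}=1+\mathcal O(\vartheta)$. Since $\varrho\le C$ here, both remaining assertions follow. $\blacksquare$

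**Theorem 3.8.** *For $\sigma=\sigma_*$ and all large $n$, there is a linear map $\zeta\mapsto c$ on symmetric kernels in $L^2(\mathcal T^2)$ such that $|c|_\infty\le C^n\|\zeta\|_2$ and*
$$
\int_{\mathcal T}E\Big|X_t-\sum_{j=0}^{n-1}c_j\phi_{j,n}(t)\Big|^2dt\le C\,\mathcal W_2\Big(\zeta,\sqrt{\frac{\log n}n}\Big)^2 .
$$
*In particular, the error tends to zero for every symmetric kernel, and $\mathcal E_n(\sigma_*,u)\le C(\log n/n)^u$.*

**Proof.** Take $m$ from Lemma 3.6 and put $k=\lfloor m/200\rfloor$. Let $Q$ be the orthogonal projection of $\zeta$ onto the span of $\cos(\pi it)\cos(\pi js)$, $0\le i,j\le k$. It is symmetric. By Parseval's identity, for every $g\in H^1(\mathcal T^2)$,
$$
\|\zeta-Q\|_2+k^{-1}\|\nabla Q\|_2\le C\big(\|\zeta-g\|_2+k^{-1}\|\nabla g\|_2\big). \tag{13}
$$
By (2) and Theorem 2.4, it suffices to approximate $Q$ linearly with squared error $C\|\nabla Q\|_2^2\log n/n$.

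Constants are reproduced exactly, so assume that $Q$ has mean zero and $\|\nabla Q\|_2=1$. Cauchy–Schwarz on the cosine coefficients gives $\sup|Q|\le C\sqrt{\log k}$ and $\sup|\nabla Q|\le Ck$. Put
$$
g(t)=Q(t,t),\qquad R(t,s)=Q(t,s)-\tfrac12\big(g(t)+g(s)\big).
$$
We have $|Q(s+h,s)-Q(s,s)|^2\le|h|\int_0^1|\partial_1Q(v,s)|^2dv$, and similarly in the second variable. Therefore
$$
\int_{\{s:\ s,\,s+h\in\mathcal T\}}|R(s+h,s)|^2ds\le|h|. \tag{14}
$$

Let $\psi(x)=(1-x^{-2}\sin^2x)^2$. Then $0\le\psi\le\min(1,Cx^4)$ and $1-\psi\le C(1+|x|)^{-2}$. The symmetric function
$$
F(t,s)=R(t,s)\,\psi(kh)/h^4
$$
belongs to $B_{11k}$ in each variable. On $\mathbb R^2$ it is bounded by $Ck^4\sqrt{\log k}\le Cn^2$. By Bernstein's inequality, its Taylor polynomial $P$ at the origin, of total degree less than $m$, satisfies
$$
\|F-P\|_\infty\le Cn^2(22k)^m/m!\le Cn^22^{-m}.
$$
Apply Lemma 3.6 to $2an^{-4}P$. We obtain $c'$ with $\mathbf N_{c'}=2an^{-4}F+\mathcal O(n^{-6})$. Since $D_n\ge C^{-1}n^{-4}$,
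$$
\mathbf K_{c'}=\varrho\,\psi(kh)R+\mathcal O(n^{-2}).
$$
Moreover, $\varrho\,\psi(kh)=\psi(kh)+\mathcal O(\vartheta)$. For $n|h|\ge1$ this is Lemma 3.7. For $n|h|<1$ it follows from $\varrho\,\psi(kh)\le C(k/n)^4$ and $\vartheta\ge\frac12$.

Set $c_j=c_j'+g(j/n)$. Lemma 3.7 gives
$$
Q-\mathbf K_c=(1-\psi(kh))R+\mathcal O\big(\vartheta\sqrt{\log k}+k/n\big).
$$
Using (14), we conclude that
$$
\|Q-\mathbf K_c\|_2^2\le C\int_0^1\frac{h\,dh}{(1+kh)^4}+\frac{C\log k}n+\frac{Ck^2}{n^2}\le C\,\frac{\log n}n .
$$
The construction is linear in $\zeta$. The coefficient bound follows from Lemma 3.6 and $\|\nabla Q\|_2\le Ck\|\zeta\|_2$. $\blacksquare$

Theorems 3.1 and 3.8 show that, for every sufficiently large fixed $A$,
$$
\mathcal E_n^A(\sigma_*,u)\asymp(\log n/n)^u .
$$
For comparison, the symmetric cosine polynomials with $k=\lfloor\sqrt n\rfloor-1$ form a space of dimension at most $n$. By (13) and Theorem 2.4, their squared error on $\mathcal S_u$ is $\mathcal O(n^{-u})$. The logarithm is therefore a cost of the architecture (1).

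## 4. Illustration on a test process

The process used for the simulations in [13] is $X_t=\int_0^1t^2s\,dW_s$. The antisymmetric part of its kernel has squared norm
$$
\frac14\int_0^1\!\!\int_0^1t^2s^2(t-s)^2\,dt\,ds=\frac14\Big(\frac2{15}-\frac18\Big)=\frac1{480}.
$$
By (2), every combination of the neurons (1) has integrated error at least $1/480$. With the coefficients of [13] we have $|\mathbf K_c|\le1$, so dominated convergence also rules out mean-square convergence at every $t$. For $\sigma_*$, Theorem 3.8 shows that the best error is $1/480+\mathcal O(\log n/n)$.

The symmetric kernel $\sqrt{5/3}\,t^2s^2$ generates a process with the same law. For that version, Theorem 3.8 gives error $\mathcal O(\log n/n)$.

## 5. Conclusion

With the activation and coefficients chosen as well as possible, the stochastic neurons of [13] approximate exactly the processes with symmetric kernels. Their optimal integrated mean-square rate on $Lip_2(u)$ is $(\log n/n)^u$. The construction allows exponentially large coefficients, so it describes the limit of the architecture and is not proposed as a numerical method. For unrestricted coefficients, the lower bound holds for some $n$ in every interval $[N,MN]$ with $N$ large, which excludes any faster rate. We do not know whether a fixed activation can do better along an exceptional subsequence by using superexponential coefficients.
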